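# When does the semantics of probability intervals matter? A classification of ω-regular properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstraction-based control replaces a stochastic system by a finite interval Markov decision process (iMDP). Its unknown probabilities can be read as fixed (*static*), as depending on time (*time-varying*), or as depending on the whole history (*dynamic*). For every ω-regular property, we determine which of these semantics give the same optimal guarantee on all iMDPs. We also determine under which of them one can decide whether a history-dependent policy achieves at least a given probability. We assume that the intervals fix the transition graph and that the initial distribution is known. Both answers depend only on certain pairs of finite words, which we call *conflicts* of the property. Static synthesis is decidable if and only if there are finitely many conflicts. Time-varying synthesis is decidable if and only if finitely many conflicts have words of equal length. Hence both problems are undecidable for the fixed task "visit $a$, then $b$", and static synthesis is undecidable for "be in the goal at some time $k\ge2$". The undecidability results concern exact thresholds and hold for arbitrarily narrow intervals.

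**Index terms:** Interval Markov decision process, formal abstraction, linear temporal logic, static and dynamic uncertainty, undecidability.

## I. Introduction

A guarantee computed on an iMDP is a worst case over the probabilities in its intervals, so its meaning depends on how those probabilities may change. Robust value iteration on the product with an automaton lets an adversary, called *nature*, choose them after seeing the entire history. This is sound, but the actual source of uncertainty is often much weaker.

The filter-based abstraction of Badings, Poonawala, Stoelinga and Jansen [1] contains two weaker sources. Numerical integration causes errors that are the same at every visit. The two-phase time horizon merges time steps with different Kalman covariances, and these covariances depend on time but not on the trajectory. That paper treats reach-avoid properties, and it closes by asking how intervals should be understood for linear temporal logic (LTL). We answer the following form of the question:

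> Given a temporal property, do static, time-varying and dynamic uncertainty lead to the same optimal guarantee? If they do not, can one still decide whether a required probability is achievable?

### Our classification

The *residual* of a finite word is the obligation that remains after that word has been observed. Two words *conflict* if they end in the same letter and their residuals are different and cannot be ordered by looking at the next letter alone (Def. 3). A conflict is *synchronous* if its words have equal length. For every ω-regular property, and for iMDPs with a fixed transition graph and a known initial distribution, Theorems 1 and 2 give the following equivalences.

| Statement | Holds if and only if the property has |
|---|---|
| Static and dynamic values always agree | no conflict |
| Time-varying and dynamic values always agree | no synchronous conflict |
| Static and time-varying values always agree | no asynchronous conflict |
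| Exact static synthesis is decidable | finitely many conflicts |
| Exact time-varying synthesis is decidable | finitely many synchronous conflicts |

All five conditions can be checked from an automaton for the property. The proof has three steps.

*Step 1 – Exchange.* For obligations that do not conflict, one distribution within the intervals is simultaneously worst for all of them. With finitely many conflicts, this reduces synthesis to a finite horizon.

*Step 2 – Prices.* A conflict yields a coin whose outcome helps one group of runs exactly as much as it harms another. With infinitely many conflicts, its bias acts as a price on rewards collected throughout an arbitrary discounted iMDP.

*Step 3 – Computation.* Prices make nature coordinate intervals that are formally independent. Five fixed prices suffice to simulate a counter machine, and one time-varying price suffices to simulate a probabilistic automaton.

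### Related work

Interval MDPs go back to Givan, Leach and Dean [2]. They showed that the worst distribution depends only on the order of the successor values, and Step 1 builds on this fact. Static and dynamic uncertainty agree for discounted rewards [3], [4] and for reachability in interval Markov chains [5]. An example in [6] shows that they can differ for ω-regular properties. Synthesis against a dynamic nature is treated in [6]–[9]. Under static uncertainty, LTL model checking is decidable when there is no controller [10].

Uncertainty that is coupled across states makes robust control hard [11]. The closest undecidability result we know is [12, Thm. 35], which treats discounted MDPs with static, *non-rectangular* uncertainty. Like that proof, ours uses an exact threshold to force infinitely many decisions. Our models have independent intervals, however, and our lower bounds hold for each individual property outside the decidable class. One intermediate step uses multi-environment MDPs, whose values are known to be approximable [13].

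Reducing from probabilistic automata is the standard way to show that blind optimization is undecidable [14], [15]. The encoding of signed matrices by stochastic ones is due to Turakainen [16]. Orderings of residuals also appear in the characterization of positional strategies in non-stochastic games [17]. To our knowledge, the five equivalences above are new.

### Paper outline

Sect. II states the problem, and Sect. III introduces conflicts. Sect. IV determines when the semantics agree. Sects. V and VI complete the classification, and Sect. VII applies it to common control tasks.

## II. Foundations and outline

Fix a finite alphabet $\Sigma$. A *property* is an ω-regular language $L\subseteq\Sigma^\omega$. For LTL formulas, letters are sets of atomic propositions, and $\mathsf X,\mathsf F,\mathsf G,\mathsf U$ mean next, eventually, always and until. For a distribution $p$ and a function $g$, we write $p\cdot g=\sum_s p(s)g(s)$.

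### A. Interval MDPs

**Definition 1.** An *iMDP* $\mathcal M$ has a finite state set $S$, a rational initial distribution, a labeling $\ell\colon S\to\Sigma$, and a finite nonempty set of actions in each state. Each transition $(s,a,s')$ carries a closed interval with rational endpoints, which is either $[0,0]$ or contained in $(0,1]$. The set $\mathcal P(s,a)$ of distributions that respect these intervals is nonempty.

The restriction on the intervals, also made in [1], fixes the transition graph. An *interval Markov chain* has one action per state. A state-action pair is *precise* if all its intervals are points.

Fix any rational $\theta\in(0,\frac12)$. A *coin* is a state-action pair with two successors, both with interval $[\frac12-\theta,\frac12+\theta]$. An iMDP is *$\theta$-simple* if every pair is precise or a coin.

A *history* is a sequence $h=s_0a_0\cdots s_k$, and its word is $\ell(h)=\ell(s_0)\cdots\ell(s_k)$. A *policy* $\pi$ maps histories to distributions over actions. A *nature* $\nu$ maps a history and an action $a$ to an element of $\mathcal P(s_k,a)$.

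**Definition 2.** Every nature is *dynamic* (dyn). A nature is *time-varying* (tv) if it depends only on $(k,s_k,a)$, and *static* (st) if it depends only on $(s_k,a)$. For each of these classes $\mathsf c$, the *value* is
$$V_{\mathsf c}=\sup_\pi\ \inf_{\nu\in\mathsf c}\ \Pr\nolimits^{\pi,\nu}\big(\ell(s_0)\ell(s_1)\cdots\in L\big).$$

Clearly $V_{\rm dyn}\le V_{\rm tv}\le V_{\rm st}$.

### B. Formal problem statement

The property and the semantics are fixed, so each choice of them gives a separate decision problem.

**Problem 1 (synthesis for $L$ under $\mathsf c$).** Given an iMDP and a rational $\eta$, decide whether some policy $\pi$ satisfies $\Pr^{\pi,\nu}(L)\ge\eta$ for all $\nu\in\mathsf c$.

**Remark 1.** Our proofs apply equally if policies must be deterministic, or if Problem 1 asks whether $V_{\mathsf c}\ge\eta$.

### C. Residuals and the dynamic value

The *residual* of a language $R$ after a finite word $u$ is $R_u=\{w:uw\in R\}$. A property has finitely many residuals.

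For a residual $R$, let $v(s,R)$ be the dynamic value of the event $\ell(s_1)\ell(s_2)\cdots\in R$ when $s_0=s$. We abbreviate
$$v_R(s')=v(s',R_{\ell(s')}),\qquad v(h)=v(s_k,L_{\ell(h)}).$$
The next lemma collects standard facts; compare [6], [7].

**Lemma 1.**

(a) The numbers $v(s,R)$ are rational, computable, and attained by deterministic finite-memory policies. Moreover, $V_{\rm dyn}=\mathbb E[v(s_0,L_{\ell(s_0)})]$, and
$$v(s,R)=\max_a\ \min_{p\in\mathcal P(s,a)}p\cdot v_R .$$

(b) Suppose that, from a history $h$ onward, nature always picks a minimizer of $p\cdot v_R$, where $R$ is the current residual. Then no policy satisfies $L$ from $h$ with probability above $v(h)$.

*Proof.* Take the product with a deterministic parity automaton for $L$, and let nature choose among the vertices of $\mathcal P(s,a)$. Other distributions correspond to randomized choices. The result is a finite turn-based stochastic parity game. Both players have deterministic positional optimal strategies [18], which gives (a).

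In (b), the values along the run form a supermartingale by (a). Nonzero transition probabilities are bounded away from zero. Hence the product state-action pairs seen infinitely often almost surely form an end component [19, Ch. 10]. If the run is accepting, then playing the actions of this component uniformly at random wins almost surely against every nature. Thus almost every satisfying run reaches value $1$. By the supermartingale maximal inequality, this has probability at most $v(h)$. ∎

In particular, dynamic synthesis is decidable for every property.

## III. Conflicts

**Definition 3.** Languages $R,R'$ are *compatible* if $R=R'$, or if there is a set $D\subseteq\Sigma$ with
$$R\subseteq D\Sigma^\omega\subseteq R'\qquad\text{or}\qquad R'\subseteq D\Sigma^\omega\subseteq R .$$
A *conflict* of $L$ is a pair $(u_0,u_1)$ of nonempty finite words with the same last letter such that $L_{u_0}$ and $L_{u_1}$ are not compatible. It is *synchronous* if $|u_0|=|u_1|$, and *asynchronous* otherwise.

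The languages $\varnothing$ and $\Sigma^\omega$ are compatible with every language. A word that already determines the outcome is therefore in no conflict.

### A. Compatible obligations

Call $g\colon S\to[0,1]$ *$R$-admissible* if $g(s)=0$ whenever $R_{\ell(s)}=\varnothing$, and $g(s)=1$ whenever $R_{\ell(s)}=\Sigma^\omega$. For example, $v_R$ is $R$-admissible. The next lemma merges choices that nature makes for compatible obligations.

**Lemma 2 (exchange).** Let $\mathcal R_1,\dots,\mathcal R_n$ be disjoint sets of residuals such that members of different sets are compatible. For all $p_1,\dots,p_n\in\mathcal P(s,a)$, there is $q\in\mathcal P(s,a)$ with
$$q\cdot g\le p_j\cdot g\qquad\text{for all $j$, all $R\in\mathcal R_j$ and all $R$-admissible $g$.}$$

*Proof.* Let $R\ne R'$ be compatible, with admissible functions $g$ and $g'$, respectively. We claim that
$$g(s')>g(s'')\quad\Longrightarrow\quad g'(s')\ge g'(s''). \tag{1}$$
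If $R\subseteq D\Sigma^\omega\subseteq R'$, then $g(s')>0$ forces $\ell(s')\in D$, so $g'(s')=1$. If $R'\subseteq D\Sigma^\omega\subseteq R$, then $g(s'')<1$ forces $\ell(s'')\notin D$, so $g'(s'')=0$. This proves (1).

Every admissible function is a convex combination of $\{0,1\}$-valued admissible functions, so only finitely many inequalities matter. By the minimax theorem, it suffices to satisfy each nonnegative combination of them separately. Such a combination has the form
$$\sum_j q\cdot G_j\le\sum_jp_j\cdot G_j,$$
where $G_j$ is a nonnegative combination of functions admissible for members of $\mathcal R_j$.

Let $q$ minimize the left side over $\mathcal P(s,a)$, and suppose that $p_j\cdot G_j<q\cdot G_j$ for some $j$. The vector $p_j-q$ is a sum of transfers of mass from states $s'$ with $p_j(s')<q(s')$ to states $s''$ with $p_j(s'')>q(s'')$. One of these transfers has $G_j(s')>G_j(s'')$.

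A small amount of this transfer keeps $q$ within the intervals and decreases $q\cdot G_j$. By (1), it increases no other $q\cdot G_i$. This contradicts minimality. Hence $q\cdot G_j\le p_j\cdot G_j$ for every $j$. ∎

### B. Incompatible obligations

Incompatible obligations always rank some pair of continuations in opposite ways.

**Lemma 3 (reversal).** Let $R^0,R^1$ be incompatible residuals. There are finite labeled Markov chains $H,T$, each with one initial state, and rationals $\eta_0,\eta_1$ and $\alpha\ge\frac14$ such that
$$\Pr\nolimits_H(R^0)=\eta_0+\alpha,\qquad \Pr\nolimits_T(R^0)=\eta_0-\alpha,$$
$$\Pr\nolimits_H(R^1)=\eta_1-\alpha,\qquad \Pr\nolimits_T(R^1)=\eta_1+\alpha .$$

*Proof.* Every nonempty ω-regular language contains an ultimately periodic word. We choose all words below to be of this form, so finite chains generate them.

If neither residual contains the other, let $H$ generate a word in $R^0\setminus R^1$ and $T$ a word in $R^1\setminus R^0$. Then $\eta_0=\eta_1=\alpha=\frac12$.

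Otherwise, by symmetry, assume $R^0\subsetneq R^1$. Let $D$ be the set of first letters of words in $R^0$. Incompatibility gives $D\Sigma^\omega\not\subseteq R^1$. So some letter begins both a word in $R^0$ and a word outside $R^1$. Let $H$ emit this letter and then complete either word with probability $\frac12$. Let $T$ generate a word in $R^1\setminus R^0$. Then $\eta_0=\alpha=\frac14$ and $\eta_1=\frac34$. ∎

For a conflict $(u_0,u_1)$, we apply Lemma 3 to $R^b=L_{u_b}$ and put $\bar\eta=(\eta_0+\eta_1)/2$. A *shared coin* is a state that carries the common last letter of $u_0$ and $u_1$, and whose only action is a coin leading to $H$ or $T$.

Write the probability of $H$ as $\frac12+\theta\sigma$, with $\sigma\in[-1,1]$. A run that reaches the shared coin with residual $R^0$ or $R^1$ then succeeds with probability
$$\eta_0+2\alpha\theta\sigma\qquad\text{or}\qquad\eta_1-2\alpha\theta\sigma, \tag{2}$$
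respectively.

## IV. When the semantics agree

### A. Reduction to a finite horizon

A *cut* is a set $\mathcal T$ of nonempty finite words that is closed under appending letters and contains all sufficiently long words. Let $h_\tau$ be the first history of a run whose word lies in $\mathcal T$. Its length is bounded. For $\mathsf c\in\{\mathrm{st},\mathrm{tv}\}$, define
$$W_{\mathsf c}=\max_\pi\ \min_{\nu\in\mathsf c}\ \mathbb E^{\pi,\nu}[v(h_\tau)]. \tag{3}$$
The expectation is a rational polynomial in finitely many action and transition probabilities, so the extrema exist.

We say that a nature $\nu'$ *improves on* $\nu$ if the following holds for every history $h$ and action $a$, where $R=L_{\ell(h)}$:

- If $\ell(h)\in\mathcal T$, then $\nu'(h,a)$ minimizes $p\cdot v_R$.
- If $\ell(h)\notin\mathcal T$, then $\nu'(h,a)\cdot g\le\nu(h,a)\cdot g$ for all $R$-admissible $g$.

**Lemma 4.** Some finite-memory policy guarantees $W_{\mathsf c}$ against every nature in $\mathsf c$. If every nature in $\mathsf c$ is improved on by a nature in $\mathsf c'$, then $V_{\mathsf c'}\le W_{\mathsf c}$.

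*Proof.* For the first claim, follow a maximizer of (3) until the cut, and then switch to the policy of Lemma 1(a).

For the second, fix $\pi$ and let $\nu'$ improve on $\nu$. For histories up to the cut, let $U(h)$ be the expectation of $v(h_\tau)$ from $h$ under $(\pi,\nu)$. Let $U'(h)$ be the probability of $L$ from $h$ under $(\pi,\nu')$. We show $U'\le U$ by backward induction.

At the cut, this is Lemma 1(b). Before the cut, the function $g(s')=U(has')$ is $L_{\ell(h)}$-admissible, because the residuals $\varnothing$ and $\Sigma^\omega$ never change. Therefore
$$\sum_{s'}\nu'(h,a)(s')\,U'(has')\le\nu'(h,a)\cdot g\le\nu(h,a)\cdot g .$$
Averaging over the action completes the induction. Thus $\Pr^{\pi,\nu'}(L)\le\mathbb E^{\pi,\nu}[v(h_\tau)]$, and the claim follows. ∎

**Lemma 5.**

(a) If $L$ has finitely many synchronous conflicts, then $V_{\rm tv}=W_{\rm tv}$ for a cut that depends only on $L$. If it has none, then $V_{\rm tv}=V_{\rm dyn}$.

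(b) If $L$ has finitely many conflicts, then $V_{\rm st}=W_{\rm st}$ for a cut that depends only on $L$.

(c) If $L$ has no asynchronous conflict, then $V_{\rm st}=V_{\rm tv}$.

*Proof.* (a) Let $K\ge1$ exceed the length of every word in a synchronous conflict. Let $\mathcal T$ consist of the words of length at least $K$.

For $k\ge K-1$, the residuals of words of length $k+1$ ending in $\ell(s)$ are pairwise compatible. Apply Lemma 2 with one singleton $\{R\}$ for each of them, paired with a minimizer of $p\cdot v_R$. This gives a common minimizer in $\mathcal P(s,a)$.

Given a time-varying nature, keep its choices before time $K-1$ and use these minimizers from then on. The result is time-varying and improves on it. Lemma 4 gives $V_{\rm tv}=W_{\rm tv}$. If there is no synchronous conflict, take $K=1$. Then $\tau=0$ and $W_{\rm tv}=V_{\rm dyn}$.

(b) Call a word *settled* if neither it nor any extension of it occurs in a conflict. Whether a word is settled depends only on its last letter and its residual. The settled words form a cut.

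Fix a static nature $P$ and a pair $(s,a)$. Partition the residuals of words ending in $\ell(s)$ as follows. Each settled residual $R$ forms a singleton, paired with a minimizer of $p\cdot v_R$. The unsettled residuals form one further set, paired with $P(s,a)$. Members of different sets are compatible, because settled words are in no conflict. Lemma 2 yields a static nature that improves on $P$, and Lemma 4 applies.

(c) Let $u$ be unsettled, so that some extension $uw$ conflicts with a word $u''$. If $u'$ has the same last letter and residual as $u$, then $u'w$ also conflicts with $u''$. Both conflicts are synchronous, so $|u'|=|u|$.

Thus each unsettled combination of last letter and residual occurs at just one length. In particular, the settled words again form a cut.

Given a time-varying nature $(P_k)_k$, proceed as in (b), but split the unsettled residuals by length. Pair those of length $k+1$ with $P_k(s,a)$. These sets are disjoint by the previous paragraph. Their members are compatible across sets, because no conflict is asynchronous. Lemma 2 now yields a *static* nature that improves on $(P_k)_k$. By Lemma 4,
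$$V_{\rm st}\le W_{\rm tv}\le V_{\rm tv}\le V_{\rm st}.\qquad∎$$

### B. The agreement theorem

**Theorem 1.** Let $L$ be ω-regular, and let iMDPs be as in Def. 1.

1. $V_{\rm tv}=V_{\rm dyn}$ on every iMDP if and only if $L$ has no synchronous conflict.
2. $V_{\rm st}=V_{\rm tv}$ on every iMDP if and only if $L$ has no asynchronous conflict.
3. $V_{\rm st}=V_{\rm dyn}$ on every iMDP if and only if $L$ has no conflict.

*Proof.* Lemma 5 gives sufficiency. For necessity, let $(u_0,u_1)$ be a conflict. Build two paths, each entered with probability $\frac12$, that spell $u_0$ and $u_1$ and have the same shared coin as their last state.

By (2), every static nature gives probability $\bar\eta$. A dynamic nature can choose $\sigma=-1$ on the first path and $\sigma=1$ on the second, so $V_{\rm dyn}=\bar\eta-2\alpha\theta$. A time-varying nature can do the same if $|u_0|\ne|u_1|$. If the lengths agree, it must use one value of $\sigma$ on both paths, so $V_{\rm tv}=\bar\eta$. ∎

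## V. From conflicts to prices

In the last proof, the two paths cancel the effect of the shared coin exactly. We now disturb this balance slightly, by an amount that records a reward.

**Definition 4.** A *priced iMDP* $\mathcal G$ is an unlabeled $\theta$-simple iMDP with rational rewards $r_0,r_1,\dots,r_d$ on its transitions. Nature also chooses *prices* $\sigma_{j,k}\in[-1,1]$, and the payoff is
$$J(\pi,\nu)=\mathbb E^{\pi,\nu}\sum_{k\ge0}2^{-k}\Big(r_0+\sum_{j=1}^d\sigma_{j,k}\,r_j\Big)(s_k,a_k,s_{k+1}).$$
A time-varying nature chooses a transition function and a price vector for each time. A static nature keeps both constant.

**Lemma 6 (embedding).** Suppose that $\mathsf c=\mathrm{st}$ and $L$ has infinitely many conflicts, or that $\mathsf c=\mathrm{tv}$ and $L$ has infinitely many synchronous conflicts. From a priced iMDP $\mathcal G$, one can compute a $\theta$-simple iMDP $\mathcal M$ with the same policies, and rationals $\bar\eta$ and $\gamma>0$, such that for every $\pi$,
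$$\inf_{\nu\in\mathsf c}\Pr\nolimits_{\mathcal M}^{\pi,\nu}(L)=\bar\eta+\gamma\inf_{\nu\in\mathsf c}J(\pi,\nu).$$
If $\mathcal G$ has one action per state, then so does $\mathcal M$.

*Proof.* *Pumping.* Choose a conflict $(u_0,u_1)$ with $u_0$ long enough that two of its nonempty proper prefixes have the same residual. Then $u_0=xyz$ with $x,y,z$ nonempty, and every word $xy^nz$ has residual $R^0=L_{u_0}$.

In the time-varying case, choose a long synchronous conflict and apply this argument to pairs of residuals. This also gives $u_1=x'y'z'$, with factors of the same respective lengths, such that every $x'y'^nz'$ has residual $R^1=L_{u_1}$. Replacing the loop words by their squares, we may assume $|y|\ge2$.

*Exits.* Create shared coins $o_1,\dots,o_d$, with parameters $\sigma_1,\dots,\sigma_d$. Add two states $o_+$ and $o_-$ with the same label, which move surely to $H$ and to $T$, respectively. For a reward vector $r=(r_0,\dots,r_d)$, set
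$$\mu_r(o_j)=\frac1{d+2}+\frac{\varepsilon r_j}{2\theta},\qquad \mu_r(o_\pm)=\frac1{d+2}\pm\frac{\varepsilon r_0}2-\frac{\varepsilon}{4\theta}\sum_{j=1}^d r_j .$$
These numbers sum to one. Choose a rational $\varepsilon>0$ that makes them positive for every reward vector of $\mathcal G$.

Put $B(\sigma)=\frac{2\alpha\theta}{d+2}\sum_j\sigma_j$. By (2), a run that reaches an exit drawn from $\mu_r$ with residual $R^0$ succeeds with probability
$$\eta_0+B(\sigma)+\alpha\varepsilon\Big(r_0+\sum_{j=1}^d\sigma_jr_j\Big). \tag{4}$$
A run that reaches a uniformly drawn exit with residual $R^1$ succeeds with probability
$$\eta_1-B(\sigma). \tag{5}$$

To *spell a word into an exit* means to follow a deterministic path labeled by that word, whose last state is the exit and whose other states are fresh. The initial distribution of $\mathcal M$ gives probability $\frac12$ to each of two branches.

*First branch.* Spell $x$, draw an initial state of $\mathcal G$, and play rounds $k=0,1,\dots$, each of which spells $y$. The first state of a round is a copy of the current state $s$ of $\mathcal G$, with the same actions and intervals. The remaining states of the round store the transition $(s,a,s')$ just taken.

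At the end of the round, with probability $\frac12$, begin the next round at $s'$. Otherwise, spell $z$ into an exit drawn from $\mu_{r(s,a,s')}$. The run thus leaves after round $k$ with probability $2^{-k-1}$, and it reaches the exit with residual $R^0$.

*Second branch.* In the static case, spell $u_1$ into a uniformly drawn exit. In the time-varying case, spell $x'$ and then rounds $y'$. After each round, with probability $\frac12$, spell $z'$ into a uniformly drawn exit. In both cases the residual at the exit is $R^1$.

*Payoff.* Choices occur only at the beginnings of rounds in the first branch. The histories ending there correspond bijectively to the histories of $\mathcal G$, so the policies correspond too.

In the time-varying case, runs that leave after round $k$ reach their exits at the same time in both branches. Call the parameters of the shared coins at that time $\sigma_{j,k}$. Each nature of $\mathcal M$ then determines a nature of $\mathcal G$ of the same class, and every nature of $\mathcal G$ in that class arises in this way.

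The terms $B$ in (4) and (5) cancel. In the static case they are constant, and in the time-varying case they cancel round by round. What remains is
$$\Pr\nolimits^{\pi,\nu}_{\mathcal M}(L)=\bar\eta+\frac{\alpha\varepsilon}{4}\,J(\pi,\nu).\qquad∎$$

## VI. The boundary of decidability

### A. Static prices simulate counter machines

A two-counter machine starts with both counters at zero and has three kinds of instruction. An *increment* raises a counter and jumps. A *test* jumps to one instruction if its counter is zero, and otherwise decrements the counter and jumps to another. The third instruction is *halt*. Whether a given machine halts is undecidable [20].

**Lemma 7.** From a two-counter machine, one can compute a priced iMDP with $d=5$ that has the following two properties.

- If the machine does not halt, some deterministic policy has $J\ge0$ against every static nature.
- If the machine halts, then $\sup_\pi\inf_{\nu\in\mathrm{st}}J<0$.

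*Proof.* Put $p_\pm=\frac12\pm\theta$ and $\rho=p_-/p_+<1$. Choose an integer $m\ge1$ such that $\lambda=8\rho^m/p_+<1$, and define
$$\psi(x)=1-(m+1)x^m+m\,x^{m+1}.$$
Since $\psi(1)=0$ and $\psi'(x)=m(m+1)x^{m-1}(x-1)$, the function $\psi$ is nonnegative on $[0,\infty)$ and vanishes only at $1$.

We first construct an iMDP with five *modes*: a base mode $0$, and modes $(i,j)$ for $i\in\{1,2\}$ and $j\in\{m,m+1\}$. A mode $e$ gives each coin a heads probability in $\{p_-,p_+\}$, which defines a transition function $P^e$. It also has a reward function $\kappa_e$, which is zero unless stated otherwise. Write
$$J_e(\pi)=\mathbb E^{\pi,P^e}\sum_{k\ge0}2^{-k}\kappa_e(s_k,a_k,s_{k+1}).$$
There is one state for each instruction, and an absorbing sink. Tails always leads to the sink. For now, the run starts at the first instruction.

*1) Counters as likelihood ratios.* An update of counter $i$ is a fresh series of $m+1$ coins that leads to the next instruction. For an increment, mode $(i,j)$ gives heads probability $p_+$ to the first $j$ coins. All other heads probabilities in this series, in all modes, are $p_-$. For a decrement, exchange $p_+$ and $p_-$.

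Let $h$ be a history that ends at an instruction, and let $n_i\in\mathbb Z$ be its net number of increments of counter $i$. For every policy,
$$\Pr\nolimits^{\pi,P^{(i,j)}}(h)=\rho^{-jn_i}\,\Pr\nolimits^{\pi,P^0}(h). \tag{6}$$

*2) Instructions.* An increment instruction leads to its series of coins. The halt instruction leads to the sink, with reward $\kappa_0=-1$. A test of counter $i$ has two actions.

- *Zero* leads to the instruction for the zero case. Its rewards are $\kappa_0=-1$, $\kappa_{(i,m)}=m+1$ and $\kappa_{(i,m+1)}=-m$.
- *Positive* has reward $\kappa_0=-1$. It leads with probability $\frac12$ to the decrement, and with probability $\frac12$ to an *audit*.

An audit has three states. The first leads to the second with probability $\lambda$, and otherwise to the sink. The second is a coin that leads to the third on heads. Its heads probability is $p_+$ in mode $(i,m)$ and $p_-$ in all other modes.

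In the third state, the policy either returns to the first state or *stops*. Stopping leads to the sink, with rewards $\kappa_{(i,m)}=2(m+1)$ and $\kappa_{(i,m+1)}=-2m$.

Including the discount, one pass through the audit has weight $\lambda p_+/8=\rho^m$ in mode $(i,m)$, and weight $\lambda p_-/8=\rho^{m+1}$ in mode $(i,m+1)$.

*3) The sum over the modes.* After a given choice of *positive*, only one path through the audit avoids the sink. Along it, the policy determines a distribution of the pass $t\in\{1,2,\dots,\infty\}$ at which it stops. This distribution does not depend on the mode.

Attribute the audit's reward to the test that started it. This regrouping is allowed because each $J_e$ converges absolutely. With $|h|$ the number of transitions in $h$, equation (6) gives
$$\sum_eJ_e(\pi)=-\sum_h2^{-|h|}\,\Pr\nolimits^{\pi,P^0}(h)\ \mathbb E_\pi[\text{charge at }h]. \tag{7}$$
The sum ranges over the histories that end at instructions, and the charges are as follows, with $\rho^\infty=0$.

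| Choice | Charge |
|---|---|
| increment | $0$ |
| *zero* | $\psi(\rho^{-n_i})$ |
| *positive*, stopping at pass $t$ | $\psi(\rho^{\,t-n_i})$ |
| halt | $1$ |

For the third row, the three modes involved contribute $-1$, $(m+1)\rho^{m(t-n_i)}$ and $-m\rho^{(m+1)(t-n_i)}$.

All charges are nonnegative. *Zero* is free exactly when $n_i=0$. *Positive* is free exactly when $t=n_i$, which requires $n_i\ge1$. By induction, a policy that makes (7) vanish follows the true computation, and reaches each of its steps with positive probability.

If the machine halts, (7) is therefore negative for every policy. Policies form a compact space under pointwise convergence, and discounting makes each $J_e$ continuous. So (7) is bounded above by a negative constant.

If the machine does not halt, consider the deterministic policy that answers truthfully and stops each audit at $t=n_i$. This policy makes (7) zero.

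*4) Equalizing the modes.* Let $C=2(m+1)$, which bounds the absolute values of all rewards. For each $e\ne0$, add a state with two self-loop actions, whose rewards are $\kappa_e=\pm C$ and $\kappa_0=\mp C$. Start uniformly in these four states and the first instruction.

The new states contribute nothing to $\sum_eJ_e$. A deterministic choice of signs produces any sum $C\sum_k\pm2^{-k}$ in $[-2C,2C]$. It can therefore cancel the return of the machine part in mode $e$, for each $e\neq0$. We conclude:

- If the machine does not halt, some deterministic policy has $J_e=0$ for all five modes.
- If it halts, there is $\delta>0$ such that $\min_eJ_e(\pi)\le-\delta$ for every $\pi$.

*5) Making each mode a worst case.* Define $r_e=\kappa_e+4C\chi_e$. Here $\chi_e$ is zero on precise transitions. On a coin, it equals $\theta-\frac12$ for the outcome that $P^e$ favors, and $\theta+\frac12$ for the other outcome.

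Let $\hat J_e(\pi,P)$ be the discounted return of $r_e$ under a static transition function $P$. We claim that
$$\hat J_e(\pi,P)\ge J_e(\pi),\qquad\text{with equality for }P=P^e. \tag{8}$$

Let $U(h)$ be the discounted $\kappa_e$-return from $h$ onward under $(\pi,P^e)$, so that $|U|\le2C$. Suppose that $P$ gives the favored outcome of a coin probability $p_+-\zeta$, where $\zeta\ge0$. Then $\chi_e$ has mean $\zeta$ at this coin.

The quantity $\kappa_e(s,a,s')+\frac12U(has')$ lies in $[-2C,2C]$. Replacing $P^e$ by $P$ thus lowers its mean by at most $4C\zeta$, and the term $4C\chi_e$ makes up for this loss. Hence
$$U(h)\le\mathbb E^{\pi,P}\big[r_e(s,a,s')+\tfrac12U(has')\ \big|\ h\big],$$
with equality for $P=P^e$. Iterating proves (8).

*6) Prices.* Give each of the five rewards $r_e$ a price $\sigma_e$, and use their sum as the unpriced reward. Then
$$J=\sum_e(1+\sigma_e)\,\hat J_e(\pi,P).$$
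If every $J_e(\pi)$ is zero, then $J\ge0$ by (8). If $J_e(\pi)\le-\delta$ for some $e$, nature takes $P=P^e$, sets $\sigma_e=1$, and sets the other prices to $-1$. This gives $J\le-2\delta$. ∎

### B. Time-varying prices simulate probabilistic automata

It is undecidable whether a given rational probabilistic automaton over two letters accepts some word with probability strictly above a given rational threshold $\beta\in(0,1)$ [14], [15].

**Lemma 8.** From such an automaton and threshold, one can compute a priced interval Markov chain with $d=1$ such that $\inf_{\nu\in\mathrm{tv}}J<0$ if and only if some word is accepted with probability above $\beta$.

*Proof.* Name the two letters $+1$ and $-1$, or briefly $+$ and $-$. Define a function on finite words by
$$f({+}\,a_1\,{+}\,a_2\cdots{+}\,a_t\,{-})=\beta-\Pr(a_1\cdots a_t\text{ is accepted}),$$
and $f=0$ on all other words. Every infinite word has at most one prefix of the displayed form.

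The function $f$ has a matrix representation. Take the automaton's states $Q$, a copy $Q'$ of them, and a final state, for a total of $n$ states. Define weighted transitions as follows:

- From $q\in Q$, the letter $+$ leads to the copy of $q$ with weight $1$.
- From $q\in Q$, the letter $-$ leads to the final state with weight $\beta-\mathbf 1[q\text{ is accepting}]$.
- From $Q'$, each letter performs the automaton's transition back into $Q$.

All other weights are zero. We obtain matrices $A_\pm$ with entries in $[-1,1]$ such that
$$f(w_0\cdots w_{k-1})=\iota A_{w_0}\cdots A_{w_{k-1}}g,$$
where $\iota$ is the initial distribution and $g$ is the indicator of the final state.

*The chain.* For $1\le i\le n$ and $b=\pm1$, create a state $(i,b)$. Start at $(i,+1)$ with probability $\iota_i$. Each state $(i,b)$ is a coin with outcomes $o=\pm1$. We write their probabilities as $\frac12+\theta o\xi$, where nature chooses $\xi\in[-1,1]$.

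Outcome $o$ leads to a precise state $(i,b,o)$, which moves to $(j,b')$ with probability
$$\frac{1+bb'\,\theta\,B_o(i,j)}{2n},\qquad B_o=\frac{A_++A_-}2+o\,\frac{A_+-A_-}{4\theta}.$$
These numbers sum to one, and they are positive because $\theta|B_o(i,j)|\le\theta+\frac12<1$. Since $o$ has mean $2\theta\xi$, the mean of $B_o$ is $A_\xi$ when $\xi=\pm1$.

Give the coin transition the rewards $r_0=1+b\,g_i$ and $r_1=-o/(2\theta)$. All other rewards are zero. Let $X_k=(i_k,b_k)$ be the state at time $2k$, and let $\sigma_k$ and $\xi_k(\cdot)$ be nature's choices at that time. Then
$$J=\sum_k4^{-k}\,\mathbb E\big[1-\sigma_k\,\xi_k(X_k)\big]+\sum_k4^{-k}\,\mathbb E[b_k\,g_{i_k}]. \tag{9}$$

*Coherent natures.* For $w\in\{\pm1\}^\omega$, let $\nu_w$ choose $\sigma_k=w_k$ and $\xi_k\equiv w_k$. The first sum in (9) then vanishes. The row vector with entries
$$z_k(i)=\Pr(X_k=(i,+1))-\Pr(X_k=(i,-1))$$
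satisfies $z_0=\iota$ and $z_{k+1}=(\theta/n)\,z_kA_{w_k}$. Therefore
$$J(\nu_w)=\sum_k\Big(\frac\theta{4n}\Big)^kf(w_0\cdots w_{k-1}).$$
At most one term is nonzero. So some $\nu_w$ has a negative payoff exactly when some word is accepted with probability above $\beta$.

*No other nature does better.* Given any time-varying $\nu$, let $w_k$ be the sign of $\sigma_k$, with $w_k=1$ if $\sigma_k=0$. Put
$$\Delta_k=\mathbb E^\nu\,|\xi_k(X_k)-w_k|.$$
For $\xi\in[-1,1]$ we have $1-\sigma_k\xi\ge\frac12|\xi-w_k|$. Indeed, the left side is at least $|\xi-w_k|$ if $\xi w_k\ge0$, and at least $1$ otherwise. The first sum in (9) is thus at least $\frac12\sum_k4^{-k}\Delta_k$.

In round $k$, the two-step transition rows of $\nu$ and $\nu_w$ at a state $X$ differ by at most $2\theta|\xi_k(X)-w_k|$ in $\ell^1$. Stochastic matrices do not increase $\ell^1$ distances, and $2\theta<1$. By induction, the two laws of $X_k$ differ by at most $\sum_{j<k}\Delta_j$ in $\ell^1$. Hence the second sum in (9) is at least
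$$J(\nu_w)-\sum_k4^{-k}\sum_{j<k}\Delta_j=J(\nu_w)-\frac13\sum_j4^{-j}\Delta_j .$$
Adding the two bounds gives $J(\nu)\ge J(\nu_w)$. ∎

### C. The classification

**Theorem 2.** Let $L$ be any fixed ω-regular property, and consider Problem 1 for iMDPs as in Def. 1.

1. Static synthesis is decidable if and only if $L$ has finitely many conflicts.
2. Time-varying synthesis is decidable if and only if $L$ has finitely many synchronous conflicts.

In the decidable cases, an optimal finite-memory policy exists. In the other cases, undecidability already holds for $\theta$-simple iMDPs, for any fixed rational $\theta\in(0,\frac12)$. In item 2, it already holds for interval Markov chains. The conditions on $L$ in Theorems 1 and 2 are decidable.

*Proof.* Under the respective finiteness condition, Lemmas 4 and 5 show that $V_{\mathsf c}=W_{\mathsf c}$ and that a finite-memory policy attains this value. By (3) and Lemma 1(a), the statement $W_{\mathsf c}\ge\eta$ is a computable first-order sentence over the ordered field of reals. It is therefore decidable [21].

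If the condition fails, Lemma 6 applies with threshold $\bar\eta$. Combining it with Lemma 7 proves undecidability in item 1. Combining it with Lemma 8 does so in item 2.

For the last claim, take a deterministic parity automaton for $L$. The residuals are the languages of its reachable states, and compatibility amounts to finitely many inclusion tests. The words that occur in conflicts form an effectively regular language. So do the synchronous conflicts, read as words over $\Sigma\times\Sigma$. Emptiness and finiteness of these languages are decidable.

Finally, for each letter and each pair of incompatible residuals, consider the two regular sets of words that end in this letter and have these residuals. They give an asynchronous conflict exactly when both are nonempty and their union contains words of different lengths. This is decidable as well. ∎

## VII. Consequences for control tasks

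### A. Properties without the next operator

A property is *stutter-invariant* if repeating a letter, or deleting such a repetition, never changes membership. This includes every LTL formula without $\mathsf X$. For these properties, only the two extreme cases occur.

**Corollary 1.** For a stutter-invariant ω-regular property, exactly one of the following holds.

1. For each letter, the words ending in that letter have at most one residual other than $\varnothing$ and $\Sigma^\omega$. All three values agree on every iMDP.
2. Static and time-varying synthesis are both undecidable. Moreover, for every $\theta$ and every $\epsilon>0$, some $\theta$-simple interval Markov chain has
$$V_{\rm st}=V_{\rm tv}\ge V_{\rm dyn}+\tfrac14-\epsilon .$$

*Proof.* The condition in item 1 excludes conflicts, so Theorem 1 applies.

Otherwise, two words $u_0,u_1$ ending in a letter $c$ have distinct residuals $R^0,R^1$, neither of which is $\varnothing$ or $\Sigma^\omega$. Stutter invariance gives $(R^b)_c=R^b$. If $R^0\subseteq D\Sigma^\omega\subseteq R^1$, then $(R^0)_c\ne\varnothing$ forces $c\in D$. This gives $R^1=(R^1)_c=\Sigma^\omega$, a contradiction. The opposite inclusions fail in the same way. So every pair $(u_0c^i,u_1c^j)$ is a conflict, and Theorem 2 gives undecidability.

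For the gap, pad the two words to equal length and use the chain from the proof of Theorem 1. Replace its shared coin by an acyclic array of states labeled $c$. The array tosses an odd number of coins, and enters $H$ or $T$ according to the majority.

A static or time-varying nature gives $H$ the same probability on both paths, so the success probability is $\bar\eta$. A dynamic nature can bias every toss toward $T$ on the first path and toward $H$ on the second. By the law of large numbers, the success probability then tends to $\bar\eta-\alpha$ as the array grows. ∎

### B. Examples

| Property | Conflicts | Synchronous conflicts | Static synthesis | Time-varying synthesis |
|---|---|---|---|---|
| $\neg c\,\mathsf U\,g$; $\ \mathsf{XF}g$; $\ \mathsf G\neg c\wedge\mathsf{GF}a\wedge\mathsf{GF}b$ | none | none | same as dynamic | same as dynamic |
| $\neg c\,\mathsf U^{\le N}g$, $N\ge3$ | finitely many | none | decidable | same as dynamic |
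| $\mathsf F^{\le N}a\wedge\mathsf F^{\le N}b$, $N\ge2$ | finitely many | finitely many | decidable | decidable |
| $\mathsf{XXF}g$ | infinitely many | none | **undecidable** | same as dynamic |
| $\mathsf F(a\wedge\mathsf Fb)$; $\ \mathsf Fa\wedge\mathsf Fb$; $\ \mathsf G(a\to\mathsf Fb)$ | infinitely many | infinitely many | **undecidable** | **undecidable** |

In the first row, nonempty words have only one residual other than $\varnothing$ and $\Sigma^\omega$. In the second and fourth rows, there is at most one such residual per length. In the second and third rows, every word longer than $N$ determines the outcome.

For $\mathsf{XXF}g$, a word of length one has residual $\mathsf{XF}g$, and every longer word without $g$ has residual $\mathsf Fg$. These two residuals are incompatible. The last row follows from Corollary 1.

**Remark 2.** If the two words used in Lemma 6 have the same first letter and length at least two, the initial states of $\mathcal M$ can be merged. Undecidability therefore also holds with a single initial state for the properties in the last row and, under static uncertainty, for $\mathsf{XXXF}g$.

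### C. The two-phase time horizon

In the steady-state phase of [1], one interval covers the transition probabilities of many time steps. These probabilities vary with the Kalman covariance alone, so they define a time-varying nature.

For the bounded reach-avoid properties of [1], Theorem 1 shows that robust value iteration loses nothing by letting nature see the history. For "visit $a$, then $b$", the dynamic value is still a sound lower bound. On general iMDPs, however, it can be almost $\frac14$ too low, and comparing the time-varying value with a threshold is undecidable.

Requiring the transition probabilities to converge does not remove this undecidability. In Lemma 8, a negative payoff is witnessed by a finite word, and hence by a nature that is eventually constant.

## VIII. Conclusion

For iMDPs with a fixed transition graph, the conflicts of an ω-regular property determine which interval semantics agree and which admit exact synthesis. For LTL without the next operator, either the dynamic value is already exact, or no algorithm decides the static or the time-varying threshold problem.

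The undecidability results have two limitations. They concern exact thresholds and do not exclude approximation. They also concern general iMDPs, and we do not claim that the hard instances arise as abstractions of linear Gaussian systems. Whether the structure of those abstractions restores decidability remains open.
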